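\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{assumpt}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\range}{range}

\title{Dissolving Arbitrary Closed Constraints:\\ Exactness at Every Order without Constraint Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constraint dissolving approach replaces a constrained problem by the unconstrained minimization of a differentiable function. Xiao, Hu, Liu and Toh proved that, under a constant rank condition, the two problems have the same first-order and second-order stationary points near the feasible manifold. We show that neither a constraint qualification nor a manifold structure is needed, once slack variables and a general penalty term are allowed.

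Every nonempty closed set in $\R^n$ has a constraint dissolving function of class $C^{1,1}$ in $13n$ variables with the following properties. Its second-order stationary points in the whole space are feasible, and its local minimizers correspond exactly to those of the original problem. At manifold points, stationarity of every order is preserved. At singular points, order $s$ corresponds exactly to order $2s$. The penalty threshold depends only on $n$ and on derivative bounds for the objective. We prove that the factor $2$ and the class $C^{1,1}$ are optimal, and that the number of variables is optimal up to a constant factor. For matrices of bounded rank we give an explicit construction without slack variables.
\end{abstract}

\section{Introduction}

\subsection{Problem formulation}
We study the problem
\begin{equation}\label{OCP}\tag{OCP}
\min_{x\in\R^n}\ f(x)\qquad\text{s.t.}\qquad x\in\M
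\end{equation}
under the following conditions only.

\begin{assumpt}[Blanket assumptions]\label{as1}\leavevmode
\begin{enumerate}
\item $f:\R^n\to\R$ is of class $C^{1,1}$, that is, it has a locally Lipschitz derivative.
\item $\M\subset\R^n$ is nonempty and closed.
\end{enumerate}
\end{assumpt}

The main case is $\M=\{x:c(x)=0\}$, with no condition on the Jacobian of $c$. Besides embedded manifolds, this includes sparse vectors, matrices of bounded rank and all other real algebraic varieties. Inequality and complementarity constraints are covered as well.

\subsection{Existing approaches}\label{sec:existing}
For $\M=c^{-1}(0)$ with $c\in C^{1,1}$, Xiao, Liu and Toh \cite{XLT} introduced the function
\begin{equation}\label{classical}
f(\A(x))+\frac\beta2\norm{c(x)}^2,\qquad\text{where }\A\in C^{1,1},\quad \A(x)=x\ \text{ and }\ Dc(x)D\A(x)=0\ \text{ on }\M.
\end{equation}
They proved its local exactness under the linear independence constraint qualification. Xiao, Hu, Liu and Toh \cite[Theorems 1 and 2]{CDOpt} assume only that $Dc$ has constant rank near $\M$ (RCRCQ). They show that each feasible point has a neighborhood in which, for $\beta$ above a threshold depending on $f$, $c$ and $\A$, the function \eqref{classical} and \ref{OCP} have the same first-order and second-order stationary points. This is the theorem we improve. For the Stiefel manifold, Xiao and Liu \cite{XL} had shown that infeasible stationary points are strict saddles under suitable conditions.

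Later work dissolves some of the constraints and keeps the others. The reformulation in \cite{XTWT} keeps a convex constraint set and uses a constant rank condition, with global exactness under an additional error bound. Those in \cite{JLSS,LSJ} keep a nonconvex set and match Mordukhovich stationarity at feasible points under weak constraint qualifications. The one in \cite{WXL} keeps a rank constraint. In each case the singular set remains an explicit constraint.

There is an obstruction behind this. For $c(x)=x_1x_2$ on $\R^2$, no mapping as in \eqref{classical} exists. It would fix both axes, so $D\A(0)=I$, while $D\A$ would be singular at every other feasible point.

Singular sets are often handled by a smooth parametrization, such as squared slack variables or a low-rank factorization. Levin, Kileel and Boumal \cite{LKB} developed the general theory. For several such parametrizations, second-order stationary points map to first-order stationary points of \ref{OCP}. The factorization and the desingularization of bounded-rank matrices have this property but can create local minimizers, and the usual tensor factorizations do not have it \cite[Sections 2.3 and 2.4]{LKB}. This leads to the following question.
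\begin{quote}\it
Which feasible sets can be dissolved completely, and how much of the correspondence between stationary points survives at singular points?
\end{quote}

\subsection{Constraint dissolving with slack variables}
We keep the form of \eqref{classical}, but allow more variables and a general penalty term:
\begin{equation}\label{CDF}\tag{CDF}
h(y):=f(\A(y))+\beta\,q(y),\qquad y\in\R^N.
\end{equation}
A feasible point $x$ is represented by a point $\Psi(x)\in\R^N$. We write $\K:=\Psi(\M)$ and call the points of $\K$ feasible. The triple $(\Psi,\A,q)$ never depends on $f$.

\begin{assumpt}[Assumptions on $(\Psi,\A,q)$]\label{as2}
There are an open set $\Omega\subset\R^N$ and $\kappa>0$ such that the following hold.
\begin{enumerate}
\item $\Psi:\M\to\R^N$ is continuous, $\A:\R^N\to\R^n$ and $q:\R^N\to[0,\infty)$ are $C^{1,1}$, and $\A(\Psi(x))=x$ and $q(\Psi(x))=0$ for $x\in\M$.
\item $\dist(\A(y),\M)\le\kappa\,q(y)$ for $y\in\Omega$.
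\item For each $y\in\Omega\setminus\K$, some $v\in\R^N$ satisfies one of the conditions
\begin{gather}
\inner{\nabla q(y),v}>0\quad\text{and}\quad\norm{D\A(y)v}\le\kappa\inner{\nabla q(y),v},\tag{S}\label{S}\\
\norm v=1\quad\text{and}\quad q(y+tv)=q(y)+t\inner{\nabla q(y),v}-t^2/2\ \text{ for all small }|t|.\tag{C}\label{C}
\end{gather}
\end{enumerate}
\end{assumpt}

Under RCRCQ, the function \eqref{classical} is the special case $\Psi=\mathrm{id}$, $q=\frac12\norm c^2$ (Section~\ref{sec:rcrcq}). Our main task is to construct such a triple, with $\Omega=\R^N$, for an arbitrary closed set.

\subsection{Contributions}
The main result is Theorem~\ref{main}, and Theorem~\ref{sharp} shows that it is sharp.
\begin{itemize}
\item {\bf No constraint qualification.} Every closed set can be dissolved with $N=13n$, and the local minimizers of \ref{OCP} and \ref{CDF} are in bijection.
\item {\bf Every order.} Where $\M$ is a manifold, the two problems have the same stationary points of each order $s$. At singular points, order $s$ for \ref{OCP} is equivalent to order $2s$ for \ref{CDF}.
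\item {\bf Global exactness with a uniform threshold.} There is no infeasible second-order stationary point in $\R^N$, and no infeasible first-order stationary point near the manifold part of $\K$. The threshold involves no singular value, curvature or error bound constant of the constraints.
\item {\bf Sharpness.} The doubling of the order is unavoidable at every point whose tangent cone is not a subspace. The class $C^{1,1}$ cannot be replaced by $C^2$, and some sets require $N\ge2n$.
\end{itemize}
The general construction is an existence result, and we do not claim that it can be evaluated cheaply. For bounded-rank matrices we give explicit formulas based on one singular value decomposition.

Several ingredients come from elsewhere. Our penalty term is the Lasry--Lions envelope \cite{LL} of an indicator function, which is used in homotopy methods in \cite{STP,WTMP}. The slack variables follow Assouad's snowflake embedding \cite{As}, including its grouping of scales into residue classes. Embeddings that snowflake a metric only near a closed set appear in the study of Grushin spaces \cite{Seo,Rom}. That a differentiable function can vary along a snowflake of critical points goes back to Whitney \cite{Wh}. Comparing $h(y)$ with $f$ at a nearby feasible point is the argument of Clarke's exact penalty principle \cite[Proposition 2.4.3]{Cl} and of \cite[Theorem 2]{CDOpt}.

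\subsection{Organization}
Section 2 fixes the notation. Section 3 constructs the triple and proves the equivalence. Section 4 proves sharpness, Section 5 treats two examples, and Section 6 concludes.

\section{Notations, definitions, and constants}

\subsection{Notations}
We write $\norm\cdot$ for the Euclidean or operator norm, $\norm\cdot_\infty$ for the maximum norm, and $F^\dagger$ for the pseudo-inverse of a matrix $F$. The set of nearest points to $y$ in a closed set $S$ is $\proj(y,S)$. The derivative of a mapping $G$ is $DG$, and $\lip G(y)$ is the infimum of the Lipschitz constants of $G$ over the neighborhoods of $y$. We set $g:=f\circ\A$.

The tangent cone $\T_x$ of $\M$ at $x$ consists of the limits of $(x_k-x)/t_k$ with $x_k\in\M$ and $t_k\downarrow0$.

\subsection{Definitions}
\begin{defin}
A point $x\in\M$ is \emph{regular} if $\M$ is a $C^{1,1}$ embedded submanifold near $x$, and \emph{singular} otherwise. For regular $x$, $P_x$ denotes the orthogonal projector onto $\T_x$.
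\end{defin}

Under RCRCQ, the constant rank theorem shows that every feasible point is regular and that $\T_x=\ker Dc(x)$.

\begin{defin}\label{def:order}
Let $s>0$. A point $x\in\M$ is \emph{stationary of order $s$} for \ref{OCP} if, for every $\varepsilon>0$,
\[
f(x')\ge f(x)-\varepsilon\norm{x'-x}^s\qquad\text{for all $x'\in\M$ close enough to $x$}.
\]
Stationarity of order $s$ for \ref{CDF} is defined in the same way, with $(h,\R^N)$ in place of $(f,\M)$.
\end{defin}

Order $1$ is Bouligand stationarity: $\inner{\nabla f(x),v}\ge0$ for all $v\in\T_x$. For \ref{CDF} it means $\nabla h(y)=0$. Wherever $\nabla^2h(y)$ exists, order $2$ means $\nabla h(y)=0$ and $\nabla^2h(y)\succeq0$.

Under RCRCQ, orders $1$ and $2$ are the notions used in \cite{CDOpt}. Indeed, order $1$ says that $\mathcal L=f-\lambda^\top c$ has zero gradient at $x$ for some $\lambda$. For twice differentiable data we then have, on $\M$,
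\[
f(x')-f(x)=\tfrac12\inner{x'-x,\nabla^2\mathcal L(x)(x'-x)}+o(\norm{x'-x}^2).
\]
So order $2$ says in addition that $\nabla^2\mathcal L(x)$ is positive semidefinite on $\T_x$.

\subsection{Constants}
The notation $a\lesssim b$ means $a\le Cb$ with a constant $C$ that \emph{depends only on $n$}.

Call $r\in(0,1]$ admissible at $w\in\R^n$ if all $a,b\in\M$ in the open ball of radius $r$ about $w$ are regular and satisfy
\begin{equation}\label{reg}
\norm{P_a-P_b}\le\frac{\norm{a-b}}r,\qquad\norm{(I-P_a)(b-a)}\le\frac{\norm{a-b}^2}r.
\end{equation}
Let $\rho(w)$ be the supremum of the admissible radii, and $0$ if there are none. When $\rho(w)$ is positive, it is itself admissible. If $r$ is admissible at $w$ and $r>\norm{w-w'}$, then $r-\norm{w-w'}$ is admissible at $w'$. Hence $\rho$ is $1$-Lipschitz. Near a regular point, $\M$ is the graph of a $C^{1,1}$ mapping, so \eqref{reg} holds for small $r$. Thus $x\in\M$ is regular if and only if $\rho(x)>0$.

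\section{Theoretical Properties}
We construct the penalty term first, then $\Psi$ and $\A$. We then choose the penalty parameter and compare the two problems.

\subsection{Theoretical properties of the penalty term}
For a nonempty closed subset $S$ of a Euclidean space, put
\begin{equation}\label{qS}
q_S(y):=\max_w\Big\{\tfrac14\dist(w,S)^2-\tfrac12\norm{w-y}^2\Big\}.
\end{equation}

\begin{lem}\label{lem:q}
The function $q=q_S$ has the following properties.
\begin{enumerate}
\item $\frac14\dist(y,S)^2\le q(y)\le\frac12\dist(y,S)^2$, $\nabla q$ is $1$-Lipschitz, and $\norm{\nabla q}^2\le2q$.
\item The maximizer in \eqref{qS} is $w=y+\nabla q(y)$. It is characterized by $2y-w\in\operatorname{conv}\proj(w,S)$.
\item At each $y$, either $\nabla q(y)=y-z$ for some $z\in\proj(y,S)$, or \eqref{C} holds for some $v$. The first case occurs whenever $\proj(w,S)$ is a single point.
\end{enumerate}
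\end{lem}

\begin{proof}
Let $d=\dist(y,S)$. Taking $w=y$ gives $q(y)\ge d^2/4$. The triangle inequality gives $q(y)\le\max_t\{(d+t)^2/4-t^2/2\}=d^2/2$.

The function
\[
\varphi(w):=\tfrac12\norm w^2-\tfrac12\dist(w,S)^2=\max_{z\in S}\big\{\inner{w,z}-\tfrac12\norm z^2\big\}
\]
is convex. Locally the maximum may be taken over a compact set, so $\partial\varphi(w)=\operatorname{conv}\proj(w,S)$ by Danskin's theorem. Completing the square gives
\[
q(y)=\tfrac12\norm y^2-\tfrac12\min_w\big\{\varphi(w)+\tfrac12\norm{w-2y}^2\big\}.
\]
Hence the maximizer is $w=\operatorname{prox}_\varphi(2y)$, which is characterized by $2y-w\in\partial\varphi(w)$. The gradient formula for the Moreau envelope gives
\[
\nabla q(y)=w-y=\tfrac12(2\operatorname{prox}_\varphi-I)(2y).
\]
This is $1$-Lipschitz because $2\operatorname{prox}_\varphi-I$ is nonexpansive. Consequently $0\le q(y-\nabla q(y))\le q(y)-\frac12\norm{\nabla q(y)}^2$. This proves items 1 and 2.

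Put $\bar z=2y-w$. Suppose $\bar z\in\proj(w,S)$. Since $y$ is the midpoint of $w$ and $\bar z$, we get $\bar z\in\proj(y,S)$ and $\nabla q(y)=y-\bar z$. Otherwise $\bar z$ is an interior point of a segment in $\operatorname{conv}\proj(w,S)$. Let $v$ be a unit vector along that segment. By item 2, the same $w$ is the maximizer at $y+tv$ for small $|t|$. So $q(y+tv)=\frac14\dist(w,S)^2-\frac12\norm{w-y-tv}^2$, which is \eqref{C}.
\end{proof}

\begin{prop}\label{prop:criterion}
Let $\Psi$ be continuous, let $\K=\Psi(\M)$ be closed, and let $\A(\Psi(x))=x$ on $\M$. Suppose that $D\A$ is $L_A$-Lipschitz with $L_A>0$, and that
\begin{equation}\label{normal}
D\A(z)(y-z)=0\qquad\text{whenever }z\in\proj(y,\K).
\end{equation}
Then $(\Psi,\A,q_\K)$ satisfies Assumption~\ref{as2} with $\Omega=\R^N$ and $\kappa=2L_A$. Condition \eqref{S} holds at every $y\notin\K$ that falls under the first case of Lemma~\ref{lem:q}(3).
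\end{prop}

\begin{proof}
For $z\in\proj(y,\K)$, \eqref{normal} gives
\begin{equation}\label{quad}
\norm{\A(y)-\A(z)}\le\tfrac12L_A\norm{y-z}^2,\qquad\norm{D\A(y)(y-z)}\le L_A\norm{y-z}^2.
\end{equation}
Since $\A(z)\in\M$, the first bound and Lemma~\ref{lem:q}(1) give $\dist(\A(y),\M)\le2L_Aq_\K(y)$. If $\nabla q_\K(y)=y-z\ne0$, the second bound gives \eqref{S} with $v=y-z$. At all remaining points outside $\K$, Lemma~\ref{lem:q}(3) gives \eqref{C}.
\end{proof}

\subsection{Theoretical properties of $\Psi$ and $\A$}
The slack variables will stretch $\M$ near $x$ by a factor of about $\rho(x)^{-1/2}$. At this rate the inverse of $\Psi$ flattens just fast enough to have a $C^{1,1}$ extension satisfying \eqref{normal}.

We first smooth $\rho$. Let $\Gamma\subset\R^{n+1}$ be the graph of $\rho$, and set
\[
\delta(w):=\sqrt{2q_\Gamma(w,0)/n},\qquad Q_w:=\{w':\norm{w'-w}_\infty\le\delta(w)/2\}.
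\]

\begin{lem}\label{lem:delta}
We have $\rho/(2\sqrt n)\le\delta\le\rho/\sqrt n\le1$ and $|\delta(w)-\delta(w')|\le\norm{w-w'}_\infty$. If $\delta(w)>0$, then $\nabla\delta$ is Lipschitz on $Q_w$ with constant $\lesssim1/\delta(w)$.
\end{lem}

\begin{proof}
Since $\rho$ is $1$-Lipschitz, $\rho(w)/\sqrt2\le\dist((w,0),\Gamma)\le\rho(w)$. Lemma~\ref{lem:q}(1) then gives the first claim. Where $\delta>0$, we have $\nabla\delta=\nabla_wq_\Gamma/(n\delta)$, and the numerator is $1$-Lipschitz with norm at most $\sqrt n\,\delta$. Thus $\norm{\nabla\delta}\le1/\sqrt n$ there, which gives the second claim because $\delta$ is continuous. The third follows from the same formula, since $\delta(w)/2\le\delta\le3\delta(w)/2$ on $Q_w$.
\end{proof}

Fix a smooth function $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,2]$, $\chi=0$ on $[4,\infty)$ and $|\chi'|\le1$. For integers $j\ge0$, $1\le i\le n$ and $0\le l\le5$, define the complex-valued functions
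\[
\psi_{j,i}(w):=2^{-j/2}\chi(2^j\delta(w))\exp(\sqrt{-1}\,2^jw_i),\qquad u_{l,i}:=\sum_{j\equiv l\ (\mathrm{mod}\ 6)}\psi_{j,i}.
\]
The series converge uniformly. Set
\[
\Psi(w):=(w,u(w))\in\R^n\times\mathbb C^{6n}=\R^{13n}.
\]
The set $\K=\Psi(\M)$ is the graph of a continuous mapping over a closed set, so it is closed.

\begin{lem}\label{lem:Psi}
For $w\ne w'$ and $t=\norm{w-w'}_\infty$,
\begin{equation}\label{embed}
\frac{t}{15\sqrt{\max\{t,\delta(w)\}}}\ \le\ \norm{\Psi(w)-\Psi(w')}\ \lesssim\ t+\sqrt t.
\end{equation}
If $\delta(w)>0$, then on $Q_w$ the derivative $D\Psi$ exists, has norm $\lesssim\delta(w)^{-1/2}$, and is Lipschitz with constant $\lesssim\delta(w)^{-3/2}$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:delta},
\begin{equation}\label{term}
e_{k,i}:=|\psi_{k,i}(w)-\psi_{k,i}(w')|\le2\min\{2^{k/2}t,\ 2^{-k/2}\}.
\end{equation}
Summing over $k$ gives the upper bound in \eqref{embed}.

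Let $\tau=\max\{t,\delta(w)\}$. If $\tau>1$, the lower bound follows from $\norm{\Psi(w)-\Psi(w')}\ge t$. Otherwise choose $j\ge0$ with $\frac12<2^j\tau\le1$, and $i$ with $|w_i-w_i'|=t$. Both $2^j\delta(w)$ and $2^j\delta(w')$ are at most $2$, so the cutoff at scale $j$ equals $1$ at both points. Since $2^{j-1}t\le\frac12$,
\[
e_{j,i}=2^{1-j/2}\sin(2^{j-1}t)\ge\tfrac{23}{24}\,2^{j/2}t.
\]
By \eqref{term}, the sum of $e_{k,i}$ over $k=j-6,j-12,\dots$ is at most $\frac27\,2^{j/2}t$. We claim that the sum over $k=j+6,j+12,\dots$ is at most $\frac47\,2^{j/2}t$.
\begin{itemize}
\item If $\tau=t$, then \eqref{term} bounds this sum by $\frac27\,2^{-j/2}$, and $2^{-j}<2t$.
\item If $\tau=\delta(w)$, then all these $\psi_{k,i}$ vanish at $w$, so the sum is at most $\frac17\,2^{-j/2}$. It is zero unless $\delta(w')<2^{-j}/16$. In that case $t\ge\delta(w)-\delta(w')>2^{-j}/4$.
\end{itemize}
This proves the claim. For $l\equiv j\pmod 6$ we conclude that
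\[
|u_{l,i}(w)-u_{l,i}(w')|\ge\Big(\frac{23}{24}-\frac67\Big)2^{j/2}t\ge\frac{t}{10\sqrt{2\tau}}\ge\frac t{15\sqrt\tau}.
\]

Finally, the series are locally finite on $\{\delta>0\}$, and on $Q_w$ only the terms with $2^j<8/\delta(w)$ contribute. For those terms, Lemma~\ref{lem:delta} shows that $D\psi_{j,i}$ has norm $\lesssim2^{j/2}$ and Lipschitz constant
\[
\lesssim2^{-j/2}\big(4^j+2^j/\delta(w)\big)\lesssim2^{j/2}/\delta(w).
\]
Summing over $j$ and using $\delta\le1$ gives the last two bounds.
\end{proof}

We now prescribe the derivative of $\A$ on $\K$. For regular $x$, put
\[
F(x):=D\Psi(x)P_x,\qquad B(x):=F(x)^\dagger.
\]
For singular $x$, put $B(x):=0$. At a regular point, letting $w'\to w=x$ in \eqref{embed} gives $\norm{D\Psi(x)v}\ge\norm v_\infty/(15\sqrt{\delta(x)})$. Hence $\ker F(x)=\T_x^\perp$ and $B(x)F(x)=P_x$. It also follows that
\begin{equation}\label{Bsize}
\norm{B(x)}\lesssim\sqrt{\delta(x)}\le1\qquad\text{for all }x\in\M.
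\end{equation}

\begin{lem}\label{lem:jets}
For $x,x'\in\M$ and $\Delta=\Psi(x')-\Psi(x)$,
\[
\norm{B(x')-B(x)}\lesssim\norm\Delta,\qquad\norm{x'-x-B(x)\Delta}\lesssim\norm\Delta^2.
\]
\end{lem}

\begin{proof}
Write $\delta=\delta(x)$ and $t=\norm{x'-x}_\infty$, and assume $t>0$.

Suppose first that $t>\delta/2$, which includes the case of singular $x$. Then \eqref{embed} gives $\sqrt t\lesssim\norm\Delta$. Both $\delta(x)$ and $\delta(x')$ are at most $3t$, so \eqref{Bsize} gives $\norm{B(x)}+\norm{B(x')}\lesssim\norm\Delta$. Both estimates follow from the triangle inequality.

Now suppose that $t\le\delta/2$. Then $x'\in Q_x$, and \eqref{embed} gives $t/\sqrt\delta\lesssim\norm\Delta$. Moreover $\norm{x'-x}\le\rho(x)/2$, so both points are regular and \eqref{reg} holds with $r=\rho(x)\ge\delta$. Together with Lemma~\ref{lem:Psi}, this yields
\begin{equation}\label{Fest}
\norm{F(x')-F(x)}\lesssim\delta^{-3/2}t,\qquad\norm{\Delta-F(x)(x'-x)}\lesssim\delta^{-3/2}t^2.
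\end{equation}
For the second bound, we wrote the difference as the Taylor remainder of $\Psi$ plus $D\Psi(x)(I-P_x)(x'-x)$.

Wedin's inequality \cite{We} states that any two matrices of the same size satisfy
\[
\norm{F_1^\dagger-F_2^\dagger}\le3\max\{\norm{F_1^\dagger},\norm{F_2^\dagger}\}^2\,\norm{F_1-F_2}.
\]
With \eqref{Bsize} and \eqref{Fest}, it gives $\norm{B(x')-B(x)}\lesssim t/\sqrt\delta\lesssim\norm\Delta$. Finally,
\[
x'-x-B(x)\Delta=(I-P_x)(x'-x)-B(x)\big(\Delta-F(x)(x'-x)\big).
\]
By \eqref{reg}, \eqref{Bsize} and \eqref{Fest}, both terms have norm $\lesssim t^2/\delta\lesssim\norm\Delta^2$.
\end{proof}

We use Whitney's extension theorem in the following form \cite[Chapter VI, Theorem 4]{St}. Let $S\subset\R^N$ be closed. Let $a:S\to\R$ and $b:S\to\R^N$ be bounded by $L$ and satisfy
\[
\norm{b(z')-b(z)}\le L\norm{z'-z},\qquad|a(z')-a(z)-\inner{b(z),z'-z}|\le L\norm{z'-z}^2
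\]
on $S$. Then $a$ extends to a function on $\R^N$ whose gradient equals $b$ on $S$, is bounded by $CL$, and is $CL$-Lipschitz. The constant $C$ depends only on $N$.

\begin{prop}\label{prop:A}
There is a mapping $\A:\R^{13n}\to\R^n$ with the following properties.
\begin{enumerate}
\item $\A(\Psi(x))=x$ and $D\A(\Psi(x))=B(x)$ on $\M$. The norm and the Lipschitz constant of $D\A$ are $\lesssim1$.
\item Condition \eqref{normal} holds, and $(\Psi,\A,q_\K)$ satisfies Assumption~\ref{as2} with $\Omega=\R^{13n}$ and $\kappa\lesssim1$.
\item There is an open set $\mathcal U$, containing $\Psi(x)$ for every regular $x$, such that \eqref{S} holds at each point of $\mathcal U\setminus\K$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\pi(w,u)=w$. At each $\Psi(x)\in\K$, prescribe the value $0\in\R^n$ and the derivative $B(x)-\pi$. Since $\pi\Delta=x'-x$, Lemma~\ref{lem:jets} and \eqref{Bsize} give the hypotheses of Whitney's theorem for each coordinate, with $L\lesssim1$. Let $\A$ be $\pi$ plus the extension. This proves item 1.

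Let $\Psi(x)\in\proj(y,\K)$. If $x$ is singular, then \eqref{normal} holds because $B(x)=0$. If $x$ is regular, then it minimizes $\norm{y-\Psi(\cdot)}^2$ over $\M$, so
\begin{equation}\label{orth}
F(x)^\top(y-\Psi(x))=0.
\end{equation}
Since $\ker F(x)^\dagger=\ker F(x)^\top$, \eqref{normal} holds again. Proposition~\ref{prop:criterion} now gives item 2.

For item 3, fix a regular point $x$, and let $z_1=\Psi(x_1)$ and $z_2=\Psi(x_2)$ belong to $\proj(w,\K)$. If $w$ is close to $\Psi(x)$, then $x_1$ and $x_2$ are close to $x$, so \eqref{Fest} applies to them. Using $\norm{w-z_1}=\norm{w-z_2}$ and \eqref{orth}, we get
\begin{align*}
\norm{z_2-z_1}^2&=2\inner{w-z_1,\ z_2-z_1-F(x_1)(x_2-x_1)}\\
&\lesssim\norm{w-z_1}\,\delta(x_1)^{-3/2}\norm{z_2-z_1}^2.
\end{align*}
This forces $z_1=z_2$ when $w$ is close enough to $\Psi(x)$. The mapping $y\mapsto y+\nabla q_\K(y)$ is continuous and fixes $\Psi(x)$. Hence every $y$ near $\Psi(x)$ falls under the first case of Lemma~\ref{lem:q}(3), and Proposition~\ref{prop:criterion} applies.
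\end{proof}

\subsection{Selection of the penalty parameter}
\begin{defin}
For a triple satisfying Assumption~\ref{as2} and $y\in\Omega$, set
\[
\beta_y:=\max\big\{\kappa\norm{\nabla f(\A(y))},\ \lip\nabla g(y)\big\}.
\]
\end{defin}

This threshold is bounded on bounded sets. For our construction, it has a bound in which the constraints do not appear.

\begin{prop}\label{prop:beta}
For the triple of Proposition~\ref{prop:A} and $x=\A(y)$, we have $\beta_y\lesssim\norm{\nabla f(x)}+\lip\nabla f(x)$.
\end{prop}

\begin{proof}
Since $\nabla g=D\A^\top(\nabla f\circ\A)$,
\[
\lip\nabla g(y)\le\lip D\A(y)\,\norm{\nabla f(x)}+\norm{D\A(y)}^2\lip\nabla f(x).
\]
The claim follows from items 1 and 2 of Proposition~\ref{prop:A}.
\end{proof}

\subsection{Relationships between OCP and CDF}
The next two propositions hold for any triple satisfying Assumption~\ref{as2}.

\begin{prop}\label{prop:infeasible}
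Let $y\in\Omega\setminus\K$ and $\beta>\beta_y$. If \eqref{S} holds at $y$, then $\nabla h(y)\ne0$. If $\nabla h(y)=0$, then there are $\gamma>0$ and a unit vector $v$ with $h(y+tv)\le h(y)-\gamma t^2$ for small $|t|$. In particular, $y$ is not a second-order stationary point of \ref{CDF}.
\end{prop}

\begin{proof}
Under \eqref{S},
\[
\inner{\nabla h(y),v}\ge\big(\beta-\kappa\norm{\nabla f(\A(y))}\big)\inner{\nabla q(y),v}>0.
\]
So if $\nabla h(y)=0$, then \eqref{C} holds. Choose $\Lambda$ with $\lip\nabla g(y)<\Lambda<\beta$. For small $|t|$ we have $g(y+tv)\le g(y)+t\inner{\nabla g(y),v}+\Lambda t^2/2$. Adding $\beta$ times \eqref{C} gives $h(y+tv)\le h(y)-(\beta-\Lambda)t^2/2$.
\end{proof}

\begin{prop}\label{prop:feasible}
Let $x\in\M$, $z=\Psi(x)\in\Omega$, $\beta>\beta_z$ and $s>0$.
\begin{enumerate}
\item $x$ is a local minimizer of \ref{OCP} if and only if $z$ is a local minimizer of \ref{CDF}.
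\item If $x$ is stationary of order $s$, then so is $z$. If in addition $D\A(z)=0$, then $z$ is stationary of order $2s$.
\item Let $m\in\{1,2\}$, and suppose $\norm{\Psi(x')-z}=O(\norm{x'-x}^{1/m})$ as $x'\to x$ in $\M$. If $z$ is stationary of order $ms$, then $x$ is stationary of order $s$.
\end{enumerate}
\end{prop}

\begin{proof}
We have $h\circ\Psi=f$ on $\M$. This gives item 3 and, by the continuity of $\Psi$, the ``if'' part of item 1.

For $y$ near $z$, choose $p\in\proj(\A(y),\M)$. Then $\norm{p-x}\le2\norm{\A(y)-x}$. This is $O(\norm{y-z})$ in general, and $O(\norm{y-z}^2)$ if $D\A(z)=0$. Near $x$, the function $f$ has a Lipschitz constant $G<\beta/\kappa$. By Assumption~\ref{as2}(2),
\begin{equation}\label{sandwich}
h(y)\ge f(p)-G\dist(\A(y),\M)+\beta q(y)\ge f(p).
\end{equation}
Thus $h(y)-h(z)\ge f(p)-f(x)$. This gives item 2 and the rest of item 1.
\end{proof}

\begin{theo}\label{main}
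For each $n$ there is a constant $C_n$ with the following property. Let $\M\subset\R^n$ be any nonempty closed set, and let $(\Psi,\A,q_\K)$ and $\mathcal U$ be as in Proposition~\ref{prop:A}. These depend only on $\M$, and $D\A$ and $\nabla q_\K$ are $C_n$-Lipschitz. Let $f\in C^{1,1}$, $y\in\R^{13n}$, $x=\A(y)$, and
\begin{equation}\label{threshold}
\beta>C_n\big(\norm{\nabla f(x)}+\lip\nabla f(x)\big).
\end{equation}
Then the following hold for every $s>0$.
\begin{enumerate}
\item If $y$ is a second-order stationary point of \ref{CDF}, or a first-order stationary point lying in $\mathcal U$, then $y\in\K$. That is, $x\in\M$ and $y=\Psi(x)$.
\item If $y\in\K$ and $x$ is regular, then $y$ is stationary of order $s$ for \ref{CDF} if and only if $x$ is stationary of order $s$ for \ref{OCP}.
\item If $y\in\K$ and $x$ is singular, then $y$ is stationary of order $2s$ for \ref{CDF} if and only if $x$ is stationary of order $s$ for \ref{OCP}.
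\item $y$ is a local minimizer of \ref{CDF} if and only if $y\in\K$ and $x$ is a local minimizer of \ref{OCP}.
\end{enumerate}
\end{theo}

\begin{proof}
By Proposition~\ref{prop:beta}, we may choose $C_n$ so that \eqref{threshold} implies $\beta>\beta_y$. Item 1 follows from Propositions~\ref{prop:infeasible} and~\ref{prop:A}(3).

At a regular point, $\Psi$ is locally Lipschitz by Lemma~\ref{lem:Psi}. So item 2 follows from Proposition~\ref{prop:feasible} with $m=1$. At a singular point, $D\A(y)=B(x)=0$, and \eqref{embed} gives the hypothesis of Proposition~\ref{prop:feasible}(3) with $m=2$. This proves item 3.

A local minimizer is stationary of order $2$, so item 4 follows from item 1 and Proposition~\ref{prop:feasible}(1).
\end{proof}

\begin{rmk}
A single $\beta$ satisfies \eqref{threshold} on any given bounded set. If $\norm{\nabla f}\le G$ and $\nabla f$ is $L$-Lipschitz on $\R^n$, then any $\beta>C_n(G+L)$ works on the whole space and for all $\M$ at once. In that case \eqref{sandwich} holds for all $y$, so the two problems also have the same optimal value and corresponding global minimizers.

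Under RCRCQ there are no singular points. The theorem then gives first-order equivalence in a neighborhood of $\K$, and equivalence at every order $s\ge2$ with no restriction to a neighborhood.
\end{rmk}

The passage from order $2$ to order $1$ also holds for approximate solutions, uniformly in $\M$.

\begin{theo}\label{approx}
There is a constant $C_n'$, depending only on $n$, such that the following holds for the triple of Theorem~\ref{main}. Suppose $\norm{\nabla f}\le G$, $\nabla f$ is $L$-Lipschitz, and $\beta>C_n'(G+L)$. Let $0<r\le1$ and $0<\varepsilon\le2^{-10}$, and suppose
\[
h(y')\ge h(y)-\varepsilon\beta r^2\qquad\text{whenever }\norm{y'-y}\le r.
\]
Then there is $x\in\M$ with $\norm{\A(y)-x}\le C_n'\varepsilon r^2$ and
\[
f(x')\ge f(x)-\varepsilon\beta r^2\qquad\text{whenever }x'\in\M\text{ and }\norm{x'-x}\le r^2/C_n'.
\]
\end{theo}

\begin{proof}
For $C_n'$ large, $\nabla g$ is $\Lambda$-Lipschitz with $\Lambda\le\beta/16$. Then $\nabla h$ is $2\beta$-Lipschitz, and a gradient step of length $\sqrt\varepsilon\,r$ shows that $\norm{\nabla h(y)}\le2\beta\sqrt\varepsilon\,r$.

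Let $w=y+\nabla q(y)$, $R=\dist(w,\K)$ and $a=\norm{\nabla q(y)}$. By Lemma~\ref{lem:q}(2), $\bar z:=2y-w$ is a convex combination $\sum\lambda_iz_i$ of points $z_i\in\proj(w,\K)$. Therefore
\[
V:=\sum\lambda_i\norm{z_i-\bar z}^2=R^2-4a^2,\qquad\sum\lambda_i\norm{z_i-y}^2=V+a^2\le R^2.
\]
In particular $d:=\dist(y,\K)\le R$. We show that $R\le16\sqrt\varepsilon\,r$.

Suppose $a\ge R/4$. By \eqref{normal}, $\inner{\nabla g(z_i),w-z_i}=0$. Since $\nabla q(y)=\frac12\sum\lambda_i(w-z_i)$,
\[
|\inner{\nabla g(y),\nabla q(y)}|=\tfrac12\Big|\sum\lambda_i\inner{\nabla g(y)-\nabla g(z_i),w-z_i}\Big|\le\tfrac12\Lambda R^2\le\tfrac12\beta a^2.
\]
Hence $a\norm{\nabla h(y)}\ge\beta a^2/2$, and so $R\le4a\le16\sqrt\varepsilon\,r$.

Suppose $a<R/4$, so that $V\ge3R^2/4$. Put $\theta=\min\{1,r/R\}$ and $y_i=y+\theta(z_i-\bar z)/2$. These points lie within distance $r$ of $y$, and $\sum\lambda_iy_i=y$. By Lemma~\ref{lem:q}(2), they all have the maximizer $w$ in \eqref{qS}. Thus
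\[
\sum\lambda_ih(y_i)\le h(y)-(\beta-\Lambda)\theta^2V/8\le h(y)-\beta\min\{R,r\}^2/16.
\]
It follows that $\min\{R,r\}\le4\sqrt\varepsilon\,r<r$, and hence $R\le4\sqrt\varepsilon\,r$.

In both cases $d\le16\sqrt\varepsilon\,r\le r/2$. Choose $x\in\M$ with $\Psi(x)\in\proj(y,\K)$. Then \eqref{quad} gives $\norm{\A(y)-x}\lesssim\varepsilon r^2$. By \eqref{normal} and Lemma~\ref{lem:q}(1), $h(y)\ge f(x)-\Lambda d^2/2+\beta d^2/4\ge f(x)$. For $C_n'$ large and $x'$ as in the statement, \eqref{embed} gives $\norm{\Psi(x')-\Psi(x)}\le r/2$. Therefore $f(x')=h(\Psi(x'))\ge f(x)-\varepsilon\beta r^2$.
\end{proof}

\section{Sharpness}
In this section $(\Psi,\A,q)$ is \emph{any} triple satisfying Assumption~\ref{as2}(1), in any dimension $N$. We say that it \emph{keeps minimizers} if, whenever $x$ minimizes a quadratic polynomial $f$ over $\M$, the point $\Psi(x)$ is a local minimizer of $h$ for some $\beta\ge0$. This is a very weak form of exactness. We write $B(x)=D\A(\Psi(x))$, which is continuous in $x$.

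\begin{lem}\label{lem:range}
If the triple keeps minimizers, then $B(x)^\top(w-x)=0$ whenever $x\in\proj(w,\M)$. Moreover, $\range B(x)\subset\T_x$ for all $x\in\M$.
\end{lem}

\begin{proof}
Since $q\ge0$ vanishes on $\K$, so does $\nabla q$. Taking $f=\frac12\norm{\cdot-w}^2$ gives the first claim.

Let $v=B(x)\xi$ and $\phi(t)=\dist(x+tv,\M)$, and choose $x_t\in\proj(x+tv,\M)$. The function $\phi$ is Lipschitz. Consider a point $t>0$ where it is differentiable. If $\phi(t)=0$, then $\phi'(t)=0$. Otherwise let $e_t$ be the unit vector along $x+tv-x_t$. The function $t'\mapsto\norm{x+t'v-x_t}$ touches $\phi$ from above at $t$. Together with the first claim, this gives
\[
\phi'(t)=\inner{e_t,v}=\inner{e_t,(B(x)-B(x_t))\xi}.
\]
This tends to $0$ as $t\downarrow0$, because $x_t\to x$. Hence $\phi(t)=o(t)$, and $v\in\T_x$.
\end{proof}

Item 1 below extends to penalty functions and to higher orders the first-order obstruction for parametrizations in \cite[Theorem 2.4]{LKB}. Item 2 uses the fact, emphasized in \cite{LKB2}, that a limit of stationary points on a singular set need not be stationary.

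\begin{theo}\label{sharp}\leavevmode
\begin{enumerate}
\item Suppose the triple keeps minimizers and $\T_x$ is not a subspace. For each integer $s\ge1$, there is a polynomial $f$ for which $x$ is not stationary of order $s$, while $\Psi(x)$ is stationary of every order less than $2s$, for all $\beta\ge0$.
\item For $\M=\{x\in\R^2:x_1x_2=0\}$, no triple with $\A,q\in C^2$ satisfies items 3 and 4 of Theorem~\ref{main}, whatever the dimension $N$ and the constant in \eqref{threshold}.
\item There is a compact set $\M\subset\R^n$ for which every triple that keeps minimizers has $N\ge2n$.
\end{enumerate}
\end{theo}

\begin{proof}
1. By Lemma~\ref{lem:range}, there is $v\in\T_x\setminus\range B(x)$. Choose $a\perp\range B(x)$ with $\inner{a,v}>0$, and let $f(x')=-\inner{a,x'-x}^s$. A feasible sequence approaching $x$ in the direction $v$ shows that $x$ is not stationary of order $s$. On the other hand, $\inner{a,\A(y)-x}=O(\norm{y-\Psi(x)}^2)$. Hence $h(y)\ge h(\Psi(x))-O(\norm{y-\Psi(x)}^{2s})$.

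2. Let $f_t(x)=(x_1-t)^2+x_2$ and $h_t=f_t\circ\A+\beta q$. A single $\beta$ satisfies \eqref{threshold} for $f_t$ at $(t,0)$, for all $t\ge0$. For $t>0$, the point $(t,0)$ is a local minimizer of $f_t$ on $\M$. By item 4 of Theorem~\ref{main}, $\nabla h_t=0$ and $\nabla^2h_t\succeq0$ at $\Psi(t,0)$. Letting $t\downarrow0$ shows that $\Psi(0)$ is a second-order stationary point of $h_0$. But the origin is not first-order stationary for $f_0$ on $\M$, which contradicts item 3 of that theorem.

3. Let $E\subset\R$ be compact, nowhere dense and of positive measure, and let $\M=E^n$. If $x\in\M$ and $x_i$ is an endpoint of a component of $\R\setminus E$, then $x\in\proj(x+te_i,\M)$ for some $t\ne0$, where $e_i$ is the $i$th coordinate vector. By Lemma~\ref{lem:range}, the $i$th row of $B(x)$ vanishes. Such endpoints are dense in $E$, so $B=0$ on $\M$.

Since $\K$ is compact, it follows that $\norm{x-x'}\le C\norm{\Psi(x)-\Psi(x')}^2$ on $\M$. Cover $\K$ by $O(r^{-N})$ subsets of $\K$ of diameter at most $r$. Their images under $\A$ cover $\M$ and have diameter at most $Cr^2$. So the measure of $\M$ is $O(r^{2n-N})$ as $r\downarrow0$, which forces $N\ge2n$.
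\end{proof}

\section{Examples}

\subsection{Constraints of constant rank}\label{sec:rcrcq}
\begin{prop}
Under RCRCQ, let $\A$ be any mapping as in \eqref{classical}. Then $(\mathrm{id},\A,\frac12\norm c^2)$ satisfies Assumption~\ref{as2} on a neighborhood $\Omega$ of any given $x\in\M$, with \eqref{S} holding throughout $\Omega\setminus\M$.
\end{prop}

\begin{proof}
For $y$ near $x$, take $z\in\proj(y,\M)$ and put $e=y-z\in\T_z^\perp$. All estimates below are uniform in $y$. Constant rank gives $\norm{Dc(z)e}\ge\sigma\norm e$ for some $\sigma>0$. The matrix $\Pi=D\A(z)$ maps into $\T_z=\ker Dc(z)$ and is the identity there, so $\Pi^2=\Pi$.

We have $\A(y)=z+\Pi e+O(\norm e^2)$, and $\M$ is a $C^{1,1}$ manifold. Hence $\dist(\A(y),\M)=O(\norm e^2)$. Since $q(y)=\frac12\norm{Dc(z)e}^2+O(\norm e^3)$, Assumption~\ref{as2}(2) follows.

The vector $v=e-\Pi e$ satisfies $\Pi v=0$ and $Dc(z)v=Dc(z)e$. Thus $\norm{D\A(y)v}=O(\norm e^2)$ and $\inner{\nabla q(y),v}=\norm{Dc(z)e}^2+O(\norm e^3)$. This gives \eqref{S}.
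\end{proof}

Propositions~\ref{prop:infeasible} and~\ref{prop:feasible} therefore recover \cite[Theorems 1 and 2]{CDOpt} for the original function \eqref{classical}, up to the values of the radius and the threshold, and extend them to every order $s\ge1$.

\subsection{Matrices of bounded rank}
Let $\M=\{X\in\R^{m\times p}:\operatorname{rank}X\le k\}$ with $1\le k<\min\{m,p\}$, and use the Frobenius norm. For a singular value decomposition $Y=U\Sigma V^\top$, set
\[
\A(Y)=U\Sigma^2V^\top=Y(Y^\top Y)^{1/2},\qquad\Psi(Y)=U\Sigma^{1/2}V^\top,\qquad q=q_\M.
\]
Here $\K=\M$. By Mirsky's inequality \cite{Bh}, the maximizer in \eqref{qS} shares its singular vectors with $Y$. For decreasing $w_i\ge0$, we have $\sum_{i>k}w_i^2=\max_{\tau\ge0}\{\sum_i\min(w_i^2,\tau^2)-k\tau^2\}$. Hence
\[
q(Y)=\max_{\tau\ge0}\Big\{\sum_i\max_{w\ge0}\Big[\tfrac14\min(w^2,\tau^2)-\tfrac12(w-\sigma_i(Y))^2\Big]-\tfrac k4\tau^2\Big\}.
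\]
The inner maxima are piecewise quadratic in $\tau$. So $h$ can be evaluated from one singular value decomposition and a scalar maximization.

\begin{prop}
This triple satisfies Assumption~\ref{as2} on $\R^{m\times p}$ with $\kappa=6$. Let $X=\A(Y)$ and $\beta>\beta_Y$.
\begin{enumerate}
\item $Y$ is a local minimizer of \ref{CDF} if and only if $X$ is a local minimizer of \ref{OCP}.
\item If $Y$ is stationary of order $2s\ge2$, then $X$ is feasible and stationary of order $s$.
\item If $\operatorname{rank}Y=k$, then $X$ and $Y$ are stationary of the same orders.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\phi(t)=t|t|$ and $\psi=\phi^{-1}$. Under the embedding $Y\mapsto\left[\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right]$, which multiplies norms by $\sqrt2$, the mappings $\A$ and $\Psi$ become the functions $\phi$ and $\psi$ of a symmetric matrix.

For a polynomial $\eta$ and $H=\operatorname{Diag}(\lambda)$, the $(i,l)$ entry of $D^2\eta(H)[E,E]$ is $2\sum_j\eta[\lambda_i,\lambda_j,\lambda_l]E_{ij}E_{jl}$, where the brackets denote divided differences \cite[Chapter V]{Bh}. So $\norm{D^2\eta(H)}\le\sup|\eta''|$, with the supremum taken over an interval containing the spectrum. On any compact interval, $\phi$ is a uniform limit of polynomials with $\eta(0)=\eta'(0)=0$ and $|\eta''|\le2$. By the Arzel\`a--Ascoli theorem, $H\mapsto\phi(H)$ has a $2$-Lipschitz derivative. Thus $D\A$ is Lipschitz with constant $2\sqrt2\le3$.

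If $Z\in\proj(Y,\M)$, then $Z$ is a truncated singular value decomposition of $Y$. Hence $\A(Z+t(Y-Z))=\A(Z)+t|t|\A(Y-Z)$, which gives \eqref{normal}. So Proposition~\ref{prop:criterion} applies.

For symmetric $H,H'$ with orthonormal eigenpairs $(\lambda_i,a_i)$ and $(\mu_j,b_j)$,
\[
\norm{\psi(H)-\psi(H')}^2=\sum_{i,j}\big(\psi(\lambda_i)-\psi(\mu_j)\big)^2\inner{a_i,b_j}^2.
\]
We have $(\psi(\lambda)-\psi(\mu))^2\le2|\lambda-\mu|$. By the Cauchy--Schwarz inequality, the sum is at most $2\sqrt{m+p}\,\norm{H-H'}$. So $\Psi$ is $\frac12$-H\"older. Near a matrix of rank $k$, the nonzero singular values of matrices in $\M$ exceed some $\sigma>0$, and $\psi$ is Lipschitz on $\{0\}\cup\{|t|\ge\sigma\}$. The same identity then shows that $\Psi$ is Lipschitz on $\M$ near that matrix. The three claims now follow from Propositions~\ref{prop:infeasible} and~\ref{prop:feasible}.
\end{proof}

\section{Conclusion}
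Every closed feasible set has an exact constraint dissolving function of class $C^{1,1}$. It preserves local minimizers, has no infeasible second-order stationary points, and preserves every order of stationarity at regular points. At singular points the order doubles, and this is unavoidable wherever the tangent cone is not a subspace.

Two questions remain. First, the general construction makes every singular point first-order stationary for \ref{CDF}. We do not know whether, for every semialgebraic set, the same guarantees can be combined with first-order equivalence along each singular stratum. Second, it would be useful to know which sets, beyond bounded-rank matrices, admit a triple that is cheap to evaluate.

\end{document}
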